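# A short proof of the code length comparison between hierarchical and enumerative multinomial codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Boullé (2018), which expands the difference of code length between the hierarchical and enumerative MDL codes for $n$ occurrences of $m$ outcomes. We expand the complexity of a single multinomial block into three terms, and each of them yields one line of the theorem. The proof gives an explicit error bound of order $1/m+m^3/n^2$, valid for all $n$ and $m$. We also show that the remainder $O(m^3/n^2)$ of the original statement is correct exactly when $n=O(m^2)$. Outside this range, the term $1/m$ is necessary.

## 1 Introduction

Multinomial distributions are basic components of many models selected by the Minimum Description Length (MDL) principle (Grünwald, 2007). Their enumerative code gives the same length to every vector of counts (Boullé et al., 2016). For unbalanced data, Boullé (2018) proposed a hierarchical code, which splits the outcomes into two groups and encodes the counts of each group separately. His Theorem 2 expands the difference between the two code lengths, and thereby shows when the split pays off.

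The original proof, the only one we know of, rearranges the binomial coefficients and approximates them by entropies. It then uses Taylor expansions to eliminate an auxiliary proportion. Related estimates exist for Pólya urns, because the difference of code length is, up to explicit terms, the logarithm of a beta-binomial probability. Local limit laws for this probability are given by Wild (2018, Lemma C.1) and Janson (2019, formula 3.13). They keep the urn parameters fixed, so they do not give the dependence on $m$ needed here.

In this paper, we estimate the three blocks separately, as Janson does with his three ratios of gamma functions. To control the dependence on $m$, we write a binomial coefficient as a product and take logarithms. This is the classical method for the birthday problem, presented for falling factorials in (Spencer, n.d., formulas 5–10). Our contribution is to observe that this one estimate gives the whole theorem, and to correct its remainder.

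Section 2 recalls the codes. Section 3 states the results and compares the two proofs, and Section 4 concludes. Complete proofs are in Appendix A.

## 2 Two-part codes for multinomial distributions

All the codes below encode the data given the counts with the same length. We therefore need only the length spent on the parameters, called the *enumerative parameter complexity* and written $eCOMP$. Logarithms are natural.

### 2.1 Enumerative code

The enumerative model $\theta$ uses a uniform code on the vectors of $m$ counts with sum $n$:

$$eCOMP^{(n)}(\theta)=C(n,m):=\log\binom{n+m-1}{m-1}. \tag{1}$$

### 2.2 Hierarchical codes

Split the outcomes into two groups, with $m^A+m^B=m$ outcomes and $n^A+n^B=n$ occurrences. The hierarchical model $\theta^H$ encodes the split, then $n^A$, then the counts in each group:

$$eCOMP^{(n)}(\theta^H)=(m-1)\log2+\log(n+1)+C(n^A,m^A)+C(n^B,m^B). \tag{2}$$

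Its variant $\theta^{H'}$ replaces $(m-1)\log 2$ by $\log(m/2)+\log\binom{m}{m^A}$.

For any expression $f(n,m)$, put

$$\Delta[f]=f(n^A,m^A)+f(n^B,m^B)-f(n,m). \tag{3}$$

The operator $\Delta$ is linear. The two differences of code length are

$$\delta eCOMP^{(n)}(\theta^H,\theta^{H'})=m\log2-\log m+\Delta[\log m!], \tag{4}$$

$$\delta eCOMP^{(n)}(\theta^H,\theta)=(m-1)\log2+\log(n+1)+\Delta[C]. \tag{5}$$

## 3 Comparison of the codes

### 3.1 Asymptotic difference of code length

Write $\alpha=n^A/n$ and $\beta=m^A/m$, and let

$$H(x)=-x\log x-(1-x)\log(1-x),\qquad \mathrm{var}(x)=x(1-x).$$

Throughout, $n^A,n^B,m^A,m^B$ are arbitrary positive integers. This is exactly the condition under which the formulas below are defined. The theorems are numbered as in (Boullé, 2018).

**Theorem 1.** *The two hierarchical codes satisfy*

$$\delta eCOMP^{(n)}(\theta^H,\theta^{H'})=m(\log2-H(\beta))-\frac12\log m+\frac12\log\big(2\pi\,\mathrm{var}(\beta)\big)+s, \tag{6}$$

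*where $\frac1{12m}<s<\frac1{12m\,\mathrm{var}(\beta)}$.*

*Proof.* See Appendix A. □

Theorem 1 is a direct application of Stirling's formula, here as in the original paper. The main result is the next one, and its proof does not use Theorem 1.

**Theorem 2.** *The hierarchical and enumerative codes satisfy*

$$
\begin{aligned}
\delta eCOMP^{(n)}(\theta^H,\theta)={}&m\Big(\log2+H(\beta)-H(\alpha)+(\beta-\alpha)\log\frac{\alpha}{1-\alpha}\Big)\\
&+\frac12\log m-\frac12\big(2\log\mathrm{var}(\alpha)-\log\mathrm{var}(\beta)+\log8\pi\big)\\
&+\frac{m^2}{n+m}\,\frac{(\beta-\alpha)^2}{2\alpha(1-\alpha)}+R,
\end{aligned}
\tag{7}
$$

*where*

$$|R|\le\frac12\left(\frac1{m\,\mathrm{var}(\beta)}+\frac{m^3}{n^2\,\mathrm{var}(\alpha)^2}\right). \tag{8}$$

*Proof.* See Appendix A. □

The explicit terms of (7) are those of the original theorem, whose remainder is stated as $O(m^3/n^2)$. The following corollary says when that form is valid.

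**Corollary 3.** *Along any sequence of parameters with $\alpha$ and $\beta$ bounded away from $0$ and $1$, we have $R=O(m^3/n^2)$ if and only if $n=O(m^2)$.*

*Proof.* See Appendix A. □

### 3.2 Discussion

#### 3.2.1 Relation with the original statement

A small example shows that the remainder needs correcting. Take $m^A=m^B=1$ and $n^A=n^B$. By (5), the difference of code length is $\log2$, whereas the explicit terms of (7) add up to $2\log2-\frac12\log\pi$. Thus $R=\frac12\log(\pi/4)$ for every even $n$, although $m^3/n^2\to0$.

The original proof does carry a term $O(1/m)$ up to its formula (138), and drops it in the last step. For $n\ge m$, the errors before that step have total order $1/m+m^3/n^2$, as in (8). So Theorem 2 gives the original statement wherever it is true, with explicit constants, and corrects it elsewhere. The leading term, which determines the regions where each code is shorter, is unchanged.

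#### 3.2.2 Relation with the original proof

The original proof occupies formulas (85)–(142) of (Boullé, 2018). Its three entropy approximations amount to applying Stirling's formula to nine factorials. They introduce the proportion $\gamma=(n^A+m^A)/(n+m)$ and the terms $nH(\alpha)$ and $(n+m)H(\gamma)$, which are of order $n$ and nearly cancel. Removing $\gamma$ then takes a second-order expansion of $H$ and a first-order expansion of $\log\mathrm{var}$.

Our proof cancels $n!$ exactly before making any approximation, and applies Stirling's formula only to $m!$, $m^A!$ and $m^B!$. Neither $\gamma$ nor the terms of order $n$ arise, so both expansions disappear. What remains is one estimate, formula (11), and three algebraic identities.

## 4 Conclusion

The comparison between the hierarchical and enumerative codes follows from a three-term expansion of the complexity of one multinomial block. The argument needs only Stirling's formula and a quadratic bound on $\log(1+x)$. It also gives a non-asymptotic error bound and the exact range of validity of the original remainder.

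## A Proof of theorems

We use two standard facts. The first is Stirling's formula in the form of Robbins (1955): for every integer $m\ge1$,

$$\log m!=m\log\frac me+\frac12\log(2\pi m)+r_m,\qquad \frac1{12m+1}<r_m<\frac1{12m}. \tag{9}$$

The second is

$$x-\frac{x^2}2\le\log(1+x)\le x\qquad(x\ge0). \tag{10}$$

**Theorem (1).** *Formula (6) holds with $\frac1{12m}<s<\frac1{12m\,\mathrm{var}(\beta)}$.*

*Proof.* By (9),

$$\Delta[\log m!]=-mH(\beta)+\frac12\log\big(2\pi m\,\mathrm{var}(\beta)\big)+s,\qquad s=r_{m^A}+r_{m^B}-r_m.$$

Substituting in (4) gives (6). Since $m^A,m^B\le m-1$, both $r_{m^A}$ and $r_{m^B}$ exceed $\frac1{12m}$, while $0<r_m<\frac1{12m}$. Hence $\frac1{12m}<s<\frac1{12m^A}+\frac1{12m^B}=\frac1{12m\,\mathrm{var}(\beta)}$. □

**Theorem (2).** *Formula (7) holds with $|R|\le U/2$, where $U=\frac1{m\,\mathrm{var}(\beta)}+\frac{m^3}{n^2\,\mathrm{var}(\alpha)^2}$.*

*Proof.* **One block.** For all integers $n,m\ge1$,

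$$\binom{n+m-1}{m-1}=\frac mn\cdot\frac{n^m}{m!}\prod_{j=0}^{m-1}\Big(1+\frac jn\Big).$$

Take logarithms, and apply (9) to $m!$ and (10) to each factor of the product. Since $\sum_{j<m}j=(m^2-m)/2$ and $\sum_{j<m}j^2\le m^3/3$,

$$C(n,m)=m\log\frac{en}m+\frac12\log\frac{m}{2\pi n^2}+\frac{m^2}{2n}-\varepsilon(n,m), \tag{11}$$

where

$$\varepsilon(n,m)=r_m+\frac m{2n}+t(n,m),\qquad 0\le t(n,m)\le\frac{m^3}{6n^2}. \tag{12}$$

**Three blocks.** Apply $\Delta$ to the three main terms of (11):

$$
\begin{aligned}
\Delta\Big[m\log\frac{en}m\Big]&=m\Big(\beta\log\frac\alpha\beta+(1-\beta)\log\frac{1-\alpha}{1-\beta}\Big)
=m\Big(H(\beta)-H(\alpha)+(\beta-\alpha)\log\frac\alpha{1-\alpha}\Big),\\
\Delta\Big[\frac12\log\frac m{2\pi n^2}\Big]&=\frac12\log\frac{m\,\mathrm{var}(\beta)}{2\pi n^2\,\mathrm{var}(\alpha)^2}
=\frac12\log\frac{m\,\mathrm{var}(\beta)}{8\pi\,\mathrm{var}(\alpha)^2}+\log2-\log n,\\
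\Delta\Big[\frac{m^2}{2n}\Big]&=\frac{m^2}{2n}\Big(\frac{\beta^2}\alpha+\frac{(1-\beta)^2}{1-\alpha}-1\Big)
=\frac{m^2}n\,\frac{(\beta-\alpha)^2}{2\alpha(1-\alpha)}.
\end{aligned}
$$

Substitute these in (5), and write $\frac{m^2}n=\frac{m^2}{n+m}+\frac{m^3}{n(n+m)}$. We obtain the three lines of (7), with

$$R=-\Delta[\varepsilon]+\log\Big(1+\frac1n\Big)+\frac{m^3}{n(n+m)}\,\frac{(\beta-\alpha)^2}{2\,\mathrm{var}(\alpha)}. \tag{13}$$

**Remainder.** Let $u(n,m)=1/m+m^3/n^2$. The arithmetic-geometric mean inequality gives $m/n\le u/2$, so (12) gives $0<\varepsilon\le u/6+u/4\le u/2$. Since $\frac1x+\frac1{1-x}=\frac1{\mathrm{var}(x)}$,

$$-2R\le u(n^A,m^A)+u(n^B,m^B)\le\frac1m\Big(\frac1\beta+\frac1{1-\beta}\Big)+\frac{m^3}{n^2}\Big(\frac1\alpha+\frac1{1-\alpha}\Big)^2=U.$$

In the other direction, $\log(1+1/n)\le m/n\le u/2$ and $\mathrm{var}\le1/4$, so

$$R\le u(n,m)+\frac{m^3}{2n^2\,\mathrm{var}(\alpha)}\le\frac U4+\frac U8<\frac U2.\qquad\square$$

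**Corollary (3).** *For $\alpha,\beta$ bounded away from $0$ and $1$, we have $R=O(m^3/n^2)$ if and only if $n=O(m^2)$.*

*Proof.* If $n\le Km^2$, then $1/m\le K^2m^3/n^2$, and (8) gives $R=O(m^3/n^2)$.

Otherwise, $m^2/n\to0$ along a subsequence. Formulas (12) and (13) give $R=-s+O(m/n+m^3/n^2)$, where $s=\Delta[r_m]>\frac1{12m}$ by Theorem 1. Along the subsequence we therefore have $mR\le-\frac1{12}+o(1)$, whereas $m\cdot m^3/n^2\to0$. Hence $R$ is not $O(m^3/n^2)$. □

## References

Boullé, M. (2018). Hierarchical two-part MDL code for multinomial distributions. *International Journal of Approximate Reasoning*, 103:71–93.

Boullé, M., Clérot, F., and Hue, C. (2016). Revisiting enumerative two-part crude MDL for Bernoulli and multinomial distributions (extended version). arXiv:1608.05522.

Grünwald, P. (2007). *The Minimum Description Length Principle*. MIT Press.

Janson, S. (2019). Rate of convergence for traditional Pólya urns. arXiv:1911.09569.

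Robbins, H. (1955). A remark on Stirling's formula. *The American Mathematical Monthly*, 62(1):26–29.

Spencer, J. (n.d.). Notes on asymptotics. Course notes for Random Graphs, New York University. https://cs.nyu.edu/spencer/rg06/asympnotes.pdf.

Wild, S. (2018). Average cost of QuickXsort with pivot sampling. arXiv:1803.05948.
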